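# The least number of partitions of $N$ points in $k\ge3$ dimensions into three parts separated by hyperplanes

Claude

*Autonomous unpublished manuscript*

**1.** Let $X$ be a set of $N$ points in Euclidean space $E_k$, in general position (no $k+1$ in a hyperplane). Call a partition of $X$ into $p$ non-empty, unordered parts *separable* if every two parts can be strictly separated by a hyperplane. Equivalently, the convex hulls of the parts are disjoint, as many criteria in cluster analysis require. Write $S_p(X)$ for the number of such partitions. Harding (1) proved that, whatever the configuration,
$$S_2(X)=\sum_{i=1}^{k}\binom{N-1}{i}.\tag{A}$$
(His count also includes the trivial partition.)

With three parts the configuration matters. Of the 25 partitions of five points of $E_2$ into three parts, 20 are separable for a convex pentagon, and 21 for a triangle with two points inside. For $k\ge3$, Alon and Onn (2) showed that the greatest value of $S_p(X)$ has order $N^{k\binom p2}$. To extend (A) as a statement about every configuration, one needs also the least value, which we denote by $\mu_{k,p}(N)$. We consider two questions.

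(i) How fast does $\mu_{k,3}(N)$ grow?

(ii) How many separable partitions into $p$ parts must every set have, and do points on the moment curve $(t,t^2,\dots,t^k)$ have the fewest?

For $k\ge3$ we settle (i) up to a power of $\log N$: the exponent is $2k+1$. On (ii) we show that for $k\ge3$ the exponent is at least $(k+1)(p-1)-1$, and that for each $p\ge3$ the moment curve does not give the least order once $k$ is large. We do not determine the exponent for $p\ge4$.

Throughout, $k$ and $p$ are fixed and $N$ is large. The positive constants $c,C$, and those implied by $O$, depend only on $k$ and $p$. We put $r=\binom p2$. A *sign function* is the sign on $X$ of an affine function with no zero in $X$.

**2.** For three parts the result is the following.

**Theorem 1.** *For every $k\ge3$,*
$$cN^{2k+1}\le\mu_{k,3}(N)\le CN^{2k+1}(\log N)^{3k}.$$

*Proof.* The lower bound is the case $p=3$ of Theorem 2(a), which is proved independently in §3. For the upper bound we allow any $p\ge3$ until the last step, since §3 uses the same argument.

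Number the parts of a separable partition, and fix a tournament on $\{1,\dots,p\}$ containing a directed cycle through all its vertices. For each arc $a\to b$ choose a sign function that is positive on part $a$ and negative on part $b$. These $r$ functions determine the partition: a point is in part $a$ exactly when all the functions belonging to arcs at $a$ favour $a$. Every vertex has both an incoming and an outgoing arc, so there is no point of $X$ at which all $r$ functions agree. Call an $r$-tuple of sign functions with this last property *admissible*. It suffices to construct a set with few admissible $r$-tuples.

*The configuration.* Let $b_1,\dots,b_k$ be the first $k$ odd primes. If $n\in\{1,\dots,N\}$ has expansion $\sum_{e\ge0}d_eb_j^e$ in base $b_j$, put
$$u_j(n)=\sum_{e\ge0}d_eb_j^{-e-1}.$$
For each $j$ these are $N$ distinct numbers in $(0,1)$. Let $\varepsilon_j(n)$ be $1$ or $-1$ according as the $j$th binary digit of $n$ from the right is $0$ or $1$. Given intervals $I_1,\dots,I_k\subseteq[0,1]$, the set of $n$ with $u_j(n)\in I_j$ for all $j$ is a *box* of *volume* $\prod|I_j|$.

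**Lemma 1.** *A box of volume $v$ has $O(Nv+1)$ members. If, for some prescribed values of $\varepsilon_1,\dots,\varepsilon_k$, it has at most $kr$ members with those values, then $v=O(1/N)$.*

*Proof.* Call $[ab_j^{-e},(a+1)b_j^{-e})$, with integers $e\ge0$ and $0\le a<b_j^e$, an elementary interval. Requiring $u_j(n)$ to lie in it fixes $n$ modulo $b_j^e$, and prescribing the signs fixes $n$ modulo $2^k$. By the Chinese remainder theorem, a box of volume $v$ with elementary sides has, to within 1, $2^{-k}Nv$ members with prescribed signs.

An interval of length $\ell>0$ is covered, apart from the point 1, by two elementary intervals of length at most $b_j\ell$. It also contains one of length at least $\ell/(3b_j)$. Both statements follow when $v>0$. A box of volume zero has at most one member. ∎

We now define $X=\{x(1),\dots,x(N)\}$. Put $x_{k+1}(n)=\varepsilon_{k+1}(n)=1$. For $j=k,k-1,\dots,1$ in turn, let
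$$R_j=\max\{|x_l(n)/x_l(n')| : j<l\le k+1,\ 1\le n,n'\le N\},$$
and choose the coordinates $x_j(n)$, with signs $\varepsilon_j(n)$, so that
$$|x_j(n')|>k^2R_j|x_j(n)|\quad\text{whenever }u_j(n')>u_j(n).\tag{B}$$
These conditions are open, so we may take $X$ in general position. We identify $x(n)$ with $n$.

*Its sign functions.* Given thresholds $\theta_1,\dots,\theta_k\in[0,1]$ and signs $\sigma_1,\dots,\sigma_{k+1}$, put
$$U_j=\{n:u_l(n)\le\theta_l\text{ for all }l<j\}\quad(1\le j\le k+1),\qquad U_{k+2}=\varnothing.$$
The corresponding *staircase* is the function equal to $\sigma_j\varepsilon_j(n)$ on $U_j\setminus U_{j+1}$. For each $j\le k$, the member of $U_{j+1}$ with greatest $u_j$, if there is one, is called *exceptional*. Thus a staircase has at most $k$ exceptional points.

**Lemma 2.** *Every sign function on $X$ agrees with some staircase outside the exceptional points of that staircase.*

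*Proof.* Let the affine function be $\sum_{j=1}^{k+1}c_jx_j$. We may suppose all $c_j\ne0$. Put $\sigma_j=\operatorname{sgn}c_j$ and $t_j(n)=|c_jx_j(n)|$, and for $j\le k$ put
$$m_j(n)=\max_{l>j}t_l(n),\qquad M_j=\max_n m_j(n).$$
Then $M_j\le R_jm_j(n)$ for every $n$. Since $t_j$ increases with $u_j$, we can choose $\theta_j$ so that $u_j(n)>\theta_j$ exactly when $t_j(n)>kM_j$.

Let $n\in U_j\setminus U_{j+1}$ be non-exceptional. For $l>j$ we have $t_l(n)\le M_j<t_j(n)/k$. For $l<j$ some $n'\in U_{l+1}$ has $u_l(n')>u_l(n)$. As $t_l(n')\le kM_l$, (B) gives
$$t_l(n)<\frac{M_l}{kR_l}\le\frac{m_l(n)}k .$$
Descending induction on $l$ now shows that $m_l(n)=t_j(n)$ for all $l<j$. Hence each of the $k$ terms other than $c_jx_j(n)$ has modulus less than $t_j(n)/k$, and the sum has sign $\sigma_j\varepsilon_j(n)$. ∎

*The count.* For each admissible $r$-tuple fix staircases as in Lemma 2, with thresholds $\theta_{ij}$, signs $\sigma_{ij}$ and sets $U_{ij}$ $(1\le i\le r)$. The sets determine the exceptional points. They therefore determine the $r$-tuple up to $O(1)$ possibilities.

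For each $j\le k$ choose a permutation $\pi_j$ with
$$\theta_{\pi_j(1),j}\le\dots\le\theta_{\pi_j(r),j}.$$
Let $g_{0j}$ be the least of these thresholds. For $1\le t\le r-1$, the *gap* $(t,j)$ is the open interval between the $t$th threshold and the next, and $g_{tj}$ is its length. For $0\le t\le r-1$, let $G_{tj}$ be the least integer power of 2 that is at least $\max(g_{tj},1/N)$.

The $\pi_j$ and $G_{tj}$ form the *type* of the $r$-tuple. There are $O((\log N)^{kr})$ types. Fix one that occurs, and put
$$w_j=\prod_{l<j}G_{0l},\qquad N_j=Nw_j,\qquad v_{ij}=\prod_{l<j,\ \pi_l(1)=i}G_{0l}.$$
The set $U_{ij}$ lies in a box of volume $v_{ij}$ that does not restrict $u_j$. Also $w_j\le v_{ij}\le1$ and $\prod_iv_{ij}=w_j$. The sequence $N_j$ is non-increasing and starts at $N$. Let $q$ be the greatest $j\le k$ with $N_j\ge2$.

We bound the number of choices for $U_{1,j+1},\dots,U_{r,j+1}$ when the earlier sets are given. If $j>q$, Lemma 1 bounds it by
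$$O\Big(\prod_i(Nv_{ij}+1)\Big)=O(N^rw_j+N^{r-1})=O(N^{r-1}).$$

If $j\le q$, cover $[0,1]$ by consecutive cells of length $1/N_j$. The cells containing the $r$ thresholds can be chosen, in increasing order, in
$$O\Big(\prod_{t=0}^{r-1}(N_jG_{tj}+1)\Big)$$
ways. Given the cell of $\theta_{ij}$, Lemma 1 leaves $O(Nv_{ij}/N_j+1)=O(v_{ij}/w_j)$ choices for $U_{i,j+1}$. The product of these over $i$ is $O(w_j^{1-r})$. So the number of choices at $j$ is
$$O\Big(N^{r-1}(N_jG_{0j}+1)\prod_{t=1}^{r-1}\omega_{tj}\Big),\qquad \omega_{tj}=G_{tj}+\frac1{N_j}.$$

Call $\omega_{tj}$ the *weight* of the gap $(t,j)$; it is at most 2. The factor $N_jG_{0j}+1$ is at most $2N_{j+1}$ for $j<q$, and at most $2N_q$ for $j=q$. The number of admissible $r$-tuples of the given type is therefore
$$O\Big(N^{k(r-1)}\,N_q\prod_{j=2}^qN_j\ \prod_{j=1}^q\prod_{t=1}^{r-1}\omega_{tj}\Big).\tag{C}$$

Admissibility has not yet been used. It forces certain products of weights to be small. A *chain ending at $j$* is a sequence of gaps $(t_1,j_1),\dots,(t_{r-1},j_{r-1})$, with $j_1<\dots<j_{r-1}=j\le q$, such that each of the sets
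$$B_h=\{\pi_{j_h}(1),\dots,\pi_{j_h}(t_h)\}$$
has exactly one element outside $B_1\cup\dots\cup B_{h-1}$.

**Lemma 3.** *The product of the weights of a chain ending at $j$ is $O(1/N_j)$.*

*Proof.* Take an admissible $r$-tuple of the given type. Let $i_h$ be the new element of $B_h$, let $i_r$ be the index lying in no $B_h$, and put $\sigma=\sigma_{i_r,k+1}$.

Consider the box in which $u_{j_h}$ lies in the gap $(t_h,j_h)$ for each $h$, while $u_l<g_{0l}$ for every other $l<j$, and $u_l$ is unrestricted for $l>j$. On this box staircase $i_h$ has the value $\sigma_{i_h,j_h}\varepsilon_{j_h}$ for $h<r$. At each point of the box, staircase $i_r$ has the value $\sigma_{i_r,l}\varepsilon_l$ for some $l>j$. Prescribe
$$\varepsilon_{j_h}=\sigma\sigma_{i_h,j_h}\quad(h<r),\qquad \varepsilon_l=\sigma\sigma_{i_r,l}\quad(j<l\le k),$$
and the remaining signs arbitrarily. At every member of the box with these signs, all $r$ staircases equal $\sigma$. By admissibility each such member is exceptional for one of them, so there are at most $kr$. By Lemma 1 the volume is $O(1/N)$.

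For $l<q$ we have $G_{0l}\ge w_q\ge2/N$, and hence $g_{0l}>G_{0l}/2$. The volume is thus at least $2^{-k}w_j\prod_hg_{t_h,j_h}$, which gives
$$\prod_hg_{t_h,j_h}=O(1/N_j).$$
Finally, $\omega_{t_h,j_h}\le2g_{t_h,j_h}+3/N_j$. When these bounds are multiplied out, every term is $O(1/N_j)$. ∎

Now let $p=r=3$. Call $(1,j)$ the *lower* gap and $(2,j)$ the *upper* gap at $j$, and give the lower gap the *colour* $\pi_j(1)$. For $j'<j\le q$, the lower gap at $j'$ forms a chain

- with the upper gap at $j$, if its colour is not $\pi_j(3)$;
- with the lower gap at $j$, if their colours differ.

We build disjoint chains, keeping a reserve of one or two unused lower gaps of distinct colours. Initially the reserve holds the lower gap at 1. For $j=2,\dots,q$, apply the first of the following rules that is possible.

1. If a reserve gap has colour $\pi_j(1)$, remove it and chain it to the upper gap at $j$.
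2. If there are two reserve gaps, remove one whose colour is not $\pi_j(3)$ and chain it to the upper gap at $j$.
3. Form no chain.

Then add the lower gap at $j$ to the reserve. The colours in the reserve remain distinct. Rule 3 raises its size from one to two and the other rules preserve its size, so rule 3 is used at most once.

If rule 3 is never used, we have disjoint chains ending at $2,\dots,q$. By Lemma 3, (C) is then $O(N^{2k}N_q)$.

If it is used at $j_0$, we have chains ending at each of $2,\dots,q$ except $j_0$. The two gaps left in the reserve form one further chain, ending at $q$. Then (C) is $O(N^{2k}N_{j_0})$.

In both cases (C) is $O(N^{2k+1})$. Summing over the $O((\log N)^{3k})$ types gives the upper bound. ∎

**3.** For any number of parts we have the following bounds. When $p=2$ the first has the order of (A).

**Theorem 2.** *Let $k\ge3$.*

(a) *For $p\ge2$, every set $X$ of $N$ points in general position in $E_k$ satisfies*
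$$S_p(X)\ge cN^{(k+1)(p-1)-1}.$$

(b) *For $p\ge3$ and $r=\binom p2$,*
$$\mu_{k,p}(N)\le CN^{k(r-1)+(r-2)\,r!}(\log N)^{kr}.$$

*Proof of* (b). In the argument of §2, group the coordinates $j\le q$ according to the permutation $\pi_j$. If a group consists of $j_1<\dots<j_e$, then for $0\le h\le e-r+1$ the gaps
$$(1,j_{h+1}),\ (2,j_{h+2}),\ \dots,\ (r-1,j_{h+r-1})$$
form a chain. All these chains are disjoint. At most $(r-2)\,r!$ coordinates $j\le q$ are not the end of one of them, and $j=1$ is such a coordinate. By Lemma 3, (C) is $O(N^{k(r-1)+(r-2)r!})$, and we sum over the types. ∎

For (a) we may suppose $p\ge3$. We first find a standard subconfiguration in every large set.

**Lemma 4.** *Given $m$ and $Q>1$, every sufficiently large set in general position in $E_k$ contains points $y_1,\dots,y_m$ with the following property. There are affine functions $\phi_0,\dots,\phi_k$, positive at these points, whose ratios $\rho_j(i)=\phi_j(y_i)/\phi_{j-1}(y_i)$ satisfy*
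$$\rho_j(i+1)\ge Q\rho_j(i)\qquad(1\le j\le k,\ 1\le i<m).$$

*Proof.* Order the points, and let $[z_0\dots z_k]$ denote the determinant of the vectors $(1,z_i)$. By Ramsey's theorem there is a long subsequence on which the brackets of all increasing $(k+1)$-tuples have the same sign. We may take that sign to be positive.

For $1\le j\le k$, write an increasing $(k+3)$-tuple as $L,a,b,c,d,R$, where $|L|=j-1$ and $|R|=k-j$, and put
$$\chi_j=\frac{[LacR]\,[LbdR]}{[LabR]\,[LcdR]}.$$
Pass to a long subsequence on which, for each $j$, the inequality $\chi_j\ge Q$ holds either always or never. We show that it holds always.

Take for $L$ and $R$ the first and last points of the subsequence. The form $[LzwR]$ is a determinant in a two-dimensional quotient space, and is positive when $z$ precedes $w$ among the remaining points. So $[LzwR]=\lambda_z\lambda_w(t_w-t_z)$, with all $\lambda_z>0$ and the $t_z$ increasing, and
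$$\chi_j=\frac{t_c-t_a}{t_b-t_a}\cdot\frac{t_d-t_b}{t_d-t_c}.$$
Both factors exceed 1. The shortest interval between consecutive $t_z$ has at least $Q+1$ other such intervals on one side. If they are on its right, take its ends as $a,b$ and the last two remaining points as $c,d$. The first factor is then at least $Q$. The other case is symmetrical.

Now take points $l_1,\dots,l_k,y_1,\dots,y_m,z_1,\dots,z_k$ in this order, and put
$$\phi_j(y)=[l_1\dots l_j\,y\,z_{j+1}\dots z_k].$$
Then $\rho_j(i+1)/\rho_j(i)$ is a value of $\chi_j$, with $(a,b,c,d)=(l_j,y_i,y_{i+1},z_j)$. ∎

Put $D=(k+1)(p-1)-1$. Let $\mathcal W$ be the vector space, of dimension $D+1$, of systems $W=(W_1,\dots,W_p)$ of affine functions with $W_1=0$.

**Lemma 5.** *Let $k,p\ge3$. There is $n_0$ such that any $n_0$ points in general position in $E_k$ include points $y_1,\dots,y_D$ for which one can choose pairs $P_i\subset\{1,\dots,p\}$ and a system $W\in\mathcal W$ with these properties:*

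1. *at $y_i$ the two functions indexed by $P_i$ are equal, and exceed all the others;*
2. *these $D$ equalities are linearly independent conditions on $\mathcal W$;*
3. *the functions $W_1,\dots,W_p$ are distinct.*

*Proof.* Apply Lemma 4 with $m=D$ and $Q$ large. In this proof $o(\cdot)$ refers to $Q\to\infty$, uniformly in the configuration.

Name the first $4p-5$ indices, in increasing order,
$$a_2,a_2',\dots,a_{p-1},a_{p-1}',\quad s_1,s_2,s_3,\quad z_2,z_2',\dots,z_{p-1},z_{p-1}',$$
and call them *early*. Divide the remaining, *late*, indices into consecutive blocks numbered $j=4,\dots,k$, each of length $p-1$. Name the indices of block $j$ as $t_{jb}$ $(1\le b\le p-1)$, with $b$ decreasing along the block if $j$ is even and increasing if $j$ is odd. Assign the pairs as follows:
$$\{1,b\}\text{ to }a_b,a_b';\qquad\{1,p\}\text{ to }s_1,s_2,s_3;\qquad\{b,p\}\text{ to }z_b,z_b';\qquad\{b,b+1\}\text{ to }t_{jb}.$$

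Let $\mathcal C\subset\mathcal W$ be the convex set defined by the following inequalities at the points $y_i$:

- for $i\le s_2$, $W_1>W_c$ for all $c\notin P_i$;
- for the other early $i$, $W_p>W_c$ for all $c\notin P_i$;
- for $i=t_{jb}$, $W_1<\dots<W_b$ and $W_{b+1}>\dots>W_p$.

Let $\Lambda:\mathcal W\to\mathbb R^D$ record at each $y_i$ the difference of the two functions indexed by $P_i$. We shall show that $\Lambda(\mathcal C)$ meets every open orthant. No non-zero linear functional is then non-negative on this convex set, so $0\in\Lambda(\mathcal C)$ and $\Lambda$ is onto. This gives properties 1 and 2. Property 3 follows from 1, since for any two labels some $P_i$ contains exactly one of them.

Choose $\kappa_i\in\{2,\tfrac12\}$ arbitrarily for each index $i$, and put $\tilde\rho_j(i)=\kappa_i\rho_j(i)$. Consider a sum $\sum_j(-1)^{j-1}c_j\phi_j$ over consecutive values of $j$, with all $c_j>0$. Say that it *turns* at the strictly increasing indices $\tau_j$ if
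$$c_{j-1}/c_j=(1+o(1))\,\tilde\rho_j(\tau_j).$$
At $y_i$, the ratio of the moduli of term $j$ and term $j-1$ tends to $0$, $1/\kappa_i$ or $\infty$ according as $i<\tau_j$, $i=\tau_j$ or $i>\tau_j$. Hence, away from the turns, a single term dominates, and the sign alternates as the turns are passed. At a turn $i$, the two values of $\kappa_i$ give opposite signs, whatever the other choices. At every $y_i$ the modulus of the sum is at least $\frac12-o(1)$ times that of its largest term.

Define positive numbers $A_0,\dots,A_3$ by $A_3=1$ and $A_{j-1}/A_j=\tilde\rho_j(s_j)$. For $2\le b\le p-1$ define $B_{b0},\dots,B_{b3}$ by
$$\frac{B_{b0}}{B_{b1}}=\tilde\rho_1(a_b),\qquad\frac{B_{b1}}{A_2}=\tilde\rho_2(a_b'),\qquad\frac{A_1}{B_{b2}}=\tilde\rho_2(z_b),\qquad\frac{B_{b2}}{B_{b3}}=\tilde\rho_3(z_b').$$
The order of the indices gives $B_{bj}=o(A_j)$ for $0\le j\le3$, and $B_{b+1,3}=o(B_{b3})$. Put $V_1=0$ and
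$$V_p=-A_0\phi_0+A_1\phi_1-A_2\phi_2+A_3\phi_3,$$
$$V_b=-B_{b0}\phi_0+B_{b1}\phi_1-(A_2-B_{b2})\phi_2+(A_3-B_{b3})\phi_3\qquad(2\le b\le p-1).$$
These functions behave as follows.

- $V_p$ turns at $s_1,s_2,s_3$. It is negative before $s_1$ and positive after $s_3$.
- $V_b$ turns at $a_b,a_b',s_3$. It is negative before $a_b$ and strictly between $a_b'$ and $s_3$.
- $V_p-V_b$ turns at $s_1,z_b,z_b'$. It is positive strictly between $s_1$ and $z_b$ and after $z_b'$.

Thus $V$ satisfies the inequalities of $\mathcal C$ at every early index $i$, and the sign of the $i$th coordinate of $\Lambda(V)$ is governed by $\kappa_i$.

For $1\le b\le p-1$, the coefficient $e_{b3}$ of $\phi_3$ in $V_{b+1}-V_b$ is positive. Define $e_{bj}$ for $4\le j\le k$ by $e_{b,j-1}/e_{bj}=\tilde\rho_j(t_{jb})$, and define $W\in\mathcal W$ by
$$W_{b+1}-W_b=V_{b+1}-V_b+\sum_{j=4}^k(-1)^{j-1}e_{bj}\phi_j.$$
At an early index the added terms are $o(e_{b3}\phi_3)$. So each $W_c-W_b$ differs from $V_c-V_b$ by $o(1)$ times the $\phi_3$-term of the latter, and the conclusions just reached hold for $W$ too.

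At a late index, $V_p=(1+o(1))A_3\phi_3$ and $V_p-V_b=(1+o(1))B_{b3}\phi_3$ for $2\le b\le p-1$. Consequently $V_{b+1}-V_b=(1+o(1))e_{b3}\phi_3$ for $1\le b\le p-1$. On the late indices, $W_{b+1}-W_b$ therefore has the signs of a sum that starts positive and turns at $t_{4b},\dots,t_{kb}$. By the ordering of the blocks, at $i=t_{jb}$ the difference $W_{c+1}-W_c$ is positive for $c<b$, negative for $c>b$, and has its sign governed by $\kappa_i$ for $c=b$.

Hence $W\in\mathcal C$, and the choices of the $\kappa_i$ put $\Lambda(W)$ in every open orthant. ∎

*Proof of Theorem 2*(a). Call a ray of $\mathcal W$ a *corner* if it is spanned by a system $W$ as in Lemma 5, for some $D$ points of $X$. Averaging over the $n_0$-subsets of $X$ shows that at least $\binom ND/\binom{n_0}D$ sets of $D$ points give a corner. For a given corner, at most $kr$ points of $X$ satisfy an equation $W_a=W_b$ with $a\ne b$, by property 3 and general position. So each corner comes from $O(1)$ such sets, and there are at least $cN^D$ corners.

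Choose an affine hyperplane $H\subset\mathcal W$, not through the origin, that meets at least half of the corners. Let $w$ be the point in which it meets one of them. By property 2, the $D$ differences recorded by $\Lambda$ are affine coordinates on $H$ with origin $w$. Choose a linear function $g$ that is non-constant along every coordinate axis, for every such $w$. Then there is an open orthant $O_w$ at $w$ on whose closure $g$ has its unique minimum at $w$.

A system with no ties on $X$ labels each point by the function that is greatest there. There are finitely many labellings, so some labelling $\ell_w$ is produced by points of $O_w$ arbitrarily close to $w$. By property 1, it gives each $y_i$ the label in $P_i$ that $O_w$ selects. Every point of $H$ producing $\ell_w$ therefore lies in $O_w$. Thus $w$ is the unique minimum of $g$ on the closure of the set of these points, and different corners give different labellings.

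The classes $a$ and $b$ of such a labelling are strictly separated by the hyperplane $W_a=W_b$. A labelling that omits a given label is determined by a region of an arrangement of at most $rN$ hyperplanes in dimension $(k+1)(p-2)=D-k$. So only $O(N^{D-k})$ of our labellings omit a label. The rest give separable partitions into $p$ parts, each at most $p!$ times. ∎

**4.** For cluster analysis, Theorem 1 means that a search through all separable partitions into three clusters, in dimension $k\ge3$, must examine at least $cN^{2k+1}$ cases for any data in general position. There are also data for which it examines hardly more. Two further consequences describe how the number varies with the configuration.

**Corollary 1.** *Points on the moment curve do not give the least order of growth of $S_p$ when $p=3$ and $k\ge5$, or when $p\ge4$ and $k>r(r-1)+(r-2)\,r!$.*

*Proof.* Read the labels of a partition along the curve as a word. If the subword formed by two letters changes letter at most $k$ times, then a polynomial of degree at most $k$, and so a hyperplane, separates those two parts. Suppose a word using all $p$ letters has this property for every pair, and changes letter $T$ times in all. Varying the lengths of its runs gives at least $\binom{N-1}{T}/p!$ separable partitions.

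For $p=3$ and $k$ odd, start at 1, make $k-1$ changes between 1 and 2, then $k$ between 1 and 3, and then $k-1$ between 3 and 2. For $k$ even, start at 1 and make $k-1$ changes within each of the pairs $12$, $23$, $31$ in turn. These words have $T=3k-2$ and $T=3k-3$ respectively, and $T>2k+1$ when $k\ge5$.

For general $p$, concatenate one alternating block for each pair of letters, each block having $k-r+1$ changes. Every two-letter subword has at most $k$ changes, and $T\ge r(k-r+1)$. In the stated range this exceeds the exponent in Theorem 2(b). ∎

**Corollary 2.** *Let $k\ge3$. There are sets $X_N$ of $N$ points in general position in $E_k$ with $S_3(X_N)=N^{e+o(1)}$ if and only if $2k+1\le e\le3k$.*

*Proof.* The least value of $S_3$ is $N^{2k+1+o(1)}$ by Theorem 1. The greatest has order $N^{3k}$ by (2), since a small perturbation into general position destroys no separable partition. It suffices to show that successive attainable values differ by $O(N^{2k})$.

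Join two configurations by a generic motion. General position then fails at finitely many moments, and at each of them exactly one set $Y$ of $k+1$ points is affinely dependent. A sign function present at such a moment persists on both sides of it.

A sign function present on one side only is weakly realized at that moment by a non-zero limiting affine function. The points of the configuration at which this function vanishes must be affinely dependent, since otherwise a perturbation would realize the signs strictly. So these points form $Y$, and there are at most $2^{k+2}$ such sign functions.

A separable partition into three parts is determined by three sign functions, and by (A) there are $O(N^k)$ sign functions in all. Hence each moment changes $S_3$ by $O(N^{2k})$. ∎

**5.** Two matters are left open. The first is whether the logarithmic factor in Theorem 1 can be removed for every $k$. It enters because Lemma 3 bounds only a product of two weights, which can be divided between them on about $\log N$ scales. The second is the exponent of $\mu_{k,p}(N)$ for $p\ge4$, where the bounds of Theorem 2 are far apart. Any separable partition into three parts gives an admissible triple and, apart from empty parts, conversely. With more parts, admissibility is much weaker than separability.

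**6.** Hwang, Onn and Rothblum (3) bounded the number of separable partitions by $O(N^{kr})$ in their work on partition problems. Alon and Onn (2) determined the order of the maximum and also studied the moment curve. The minimum has been considered in the plane by Razen and Welzl (4), who showed among other things that convex position minimizes $S_3$. That minimum has order $N^4$, so the condition $k\ge3$ in Theorem 1 is necessary. For $k\ge3$, the best earlier bounds on $\mu_{k,3}(N)$ known to me are the lower bound of order $N^{2k}$ that comes from applying (A) twice, and the upper bound given by the moment curve, whose exponent is at least $3k-3$.

The number $(k+1)(p-1)-1$ also appears in work of Liu and Li (5), as the Natarajan dimension of linear classifiers with $p$ classes and $k+1$ features. Their points are chosen for the purpose, whereas Theorem 2(a) counts partitions of an arbitrary set in general position.

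Several of the tools are borrowed. Condition (B) and Lemma 2 adapt to all orthants the stretched grid and stair-convexity of Bukh, Matoušek and Nivasch (6). The numbers $u_j(n)$ form the sequence of Halton (7), and the argument of Lemma 1 is the usual one for it; compare Rote and Tichy (8). Lemma 4 is a form of Pór's universality theorem for sequences of vectors (9), proved here for completeness. Counting regions by their lowest vertices, and comparing configurations by a generic motion, are standard devices.

## REFERENCES

(1) E. F. HARDING, The number of partitions of a set of $N$ points in $k$ dimensions induced by hyperplanes, *Proc. Edinburgh Math. Soc.* (2), **15** (1967), 285–289.

(2) N. ALON and S. ONN, Separable partitions, *Discrete Appl. Math.*, **91** (1999), 39–51.

(3) F. K. HWANG, S. ONN and U. G. ROTHBLUM, A polynomial time algorithm for shaped partition problems, *SIAM J. Optim.*, **10** (1999), 70–81.

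(4) A. RAZEN and E. WELZL, On the number of crossing-free partitions, *Comput. Geom.*, **46** (2013), 879–893.

(5) J. LIU and B. LI, Exact Natarajan dimension of homogeneous multiclass linear predictors, arXiv:2611.12058 (2026).

(6) B. BUKH, J. MATOUŠEK and G. NIVASCH, Lower bounds for weak epsilon-nets and stair-convexity, *Israel J. Math.*, **182** (2011), 199–228.

(7) J. H. HALTON, On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals, *Numer. Math.*, **2** (1960), 84–90.

(8) G. ROTE and R. F. TICHY, Quasi-Monte-Carlo methods and the dispersion of point sequences, *Math. Comput. Modelling*, **23** (1996), 9–23.

(9) A. PÓR, Universality of vector sequences and universality of Tverberg partitions, arXiv:1805.07197 (2018).
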